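# Byzantine Failure Can Be Exponentially More Expensive Than Data Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed learning is usually defended against *Byzantine* workers, who may send anything. A milder threat is *data poisoning*, where workers run the prescribed code on corrupted data. Farhadkhani, Guerraoui, Gupta and Pinot compared the two for Polyak–Łojasiewicz losses, concluded that the stronger defense costs nothing extra, and asked how far this extends. We show that for principal component analysis (PCA) the two costs are exponentially far apart. Take Gaussian data in dimension $d$, a constant eigengap and a nearly optimal sample size. Then $O(\log^4 d)$ gradient rounds suffice against poisoning, while every first-order algorithm can be forced to use $\tilde\Omega(\sqrt d)$ rounds against Byzantine failure. Up to logarithms, this is the cost of uploading all the data. For a smaller eigengap and polynomially many workers, we prove a separation for arbitrary interactive protocols: each worker sends $O(\log^3 d)$ bits against poisoning, but must send $\tilde\Omega(d^2)$ bits against Byzantine failure. Both lower bounds are tight up to logarithms. The Byzantine workers in our attacks neither collude nor see anyone else's data or messages.

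## 1 Introduction

In distributed machine learning (ML), a server trains a model with the help of $n$ workers. Worker $i\in[n]$ stores $m$ data points, the rows of a matrix $X_i\in\mathbb R^{m\times d}$, drawn independently from a distribution $\mathcal D$. Given a loss $q$, the server wants to minimize
$$Q(\theta):=\mathbb E_{x\sim\mathcal D}[q(\theta,x)].$$
It typically broadcasts a model, collects the gradients of the workers' empirical losses $Q_i$, and updates the model. This is worthwhile when it takes much less communication than collecting the data.

### 1.1 Background: distributed PCA

We study the spiked covariance model. For an unknown unit vector $v$ and an eigengap $\lambda\in(0,1]$,
$$\mathcal D=\mathcal N(0,\Sigma),\qquad \Sigma=I+\lambda vv^\top,\qquad q(\theta,x)=\tfrac14\|\theta\|^4-\tfrac12\langle\theta,x\rangle^2. \tag{1}$$
The loss $Q$ is smooth on bounded sets, and its only local minimizers are $\pm\sqrt{1+\lambda}\,v$. The local gradients are
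$$\nabla Q_i(\theta)=\|\theta\|^2\theta-\tfrac1mX_i^\top X_i\theta. \tag{2}$$
Suppose $\lambda=1$ and $m\ll d\ll nm$. Then no worker can estimate $v$ alone, but without faults the distributed power method finds it in $O(\log d)$ rounds.

### 1.2 Threats to distributed ML

An adversary corrupts up to $f=\delta n$ workers, whose identities the server does not know.

1. **Byzantine failure.** Corrupted workers send arbitrary messages.
2. **Data poisoning.** Corrupted workers have their datasets replaced before training starts. They then follow the algorithm.

### 1.3 Byzantine failure vs data poisoning

The Byzantine model has been criticized as too pessimistic [16]. Farhadkhani et al. [10] therefore asked whether defending against it is an overkill. They compared worst-case rates over smooth losses satisfying the Polyak–Łojasiewicz (PL) inequality, and found no gap when the condition number is bounded. They expected their conclusion to extend beyond PL losses, and left this open.

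A practitioner has one particular loss, and needs to know which threat model to pay for. This leads to the following question.

> *Is there a natural learning problem on which every Byzantine-robust algorithm is much more expensive than the best poisoning-robust one?*

We show that problem (1) is one.

### 1.4 Main results

We write $\tilde O,\tilde\Omega,\tilde\Theta$ to hide powers of $\log(nd)$.

**First-order algorithms.** Let $\lambda=1$ and $nm\gtrsim d\log^2d$, with $m\gtrsim\log d$.

1. **Lower bound under Byzantine failure (Theorem 1).** To do noticeably better than a random guess, every first-order algorithm needs
$$\Omega\left(\min\left\{\frac dn,\ \frac{\delta^2d}{m\log^3d}\right\}\right)$$
rounds. The server may use any aggregation rule, any memory and any amount of computation.
2. **Upper bound under data poisoning (Theorem 2).** For $\delta\le1/5$ and any small fixed $\varepsilon$, excess loss $2\delta+\varepsilon$ is reached in $O(\log^3d\,\log(nd))$ gradient rounds.

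For constant $\delta$ and $n=m=\tilde\Theta(\sqrt d)$, the costs are thus polylogarithmic and $\tilde\Theta(\sqrt d)$ respectively. Even $n^{0.51}$ Byzantine workers force polynomially many rounds in this regime.

**Arbitrary protocols.** We then let workers compute anything, and count the bits they send. For $m\le d$ and small $\lambda$, Byzantine failure forces $\tilde\Omega(\delta^2d/\lambda^2)$ bits per worker (Theorem 3). Under poisoning, $O(\log^3d)$ bits suffice when $n$ is a large polynomial in $d$ and $m\lambda^2\gtrsim\log^2d$ (Theorem 4). When $m\lambda^2$ is polylogarithmic and $\delta$ is constant, the Byzantine bound is $\tilde\Omega(md)$, the size of a whole local dataset.

### 1.5 Key elements of the proofs

Any such separation must come from randomness. Suppose a deterministic algorithm withstands every poisoning of the honest datasets. Let the server overwrite each reply that is inconsistent with all possible datasets by a consistent one. Every Byzantine execution then coincides with a poisoned execution.

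Fast PCA algorithms are randomized. They amplify the correlation, of order $d^{-1/2}$, between $v$ and a random starting point. A poisoned worker commits to a positive semidefinite matrix before that point is drawn, and such a matrix cannot cancel the honest variance along $v$. A Byzantine worker sees the point first, and only has to cancel the tiny correlation.

Our lower bounds rest on a *masking lemma*. Suppose the likelihood ratio between honest behavior and some reference behavior stays below $1+\delta/4$. Then Byzantine workers can make the whole system look as if everyone followed the reference.

For first-order algorithms the reference cannot be independent of $v$, because one gradient already carries a constant amount of information about it. We instead build a reference that answers each query from a *single* sample of $\mathcal D$. Under the attack, a gradient over $m$ points is therefore worth one point.

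For arbitrary protocols we show that posterior log-probabilities of $v$ are Lipschitz in the dataset, with constant $\tilde O(\lambda/\sqrt d)$. Concentration of measure then controls every short message.

### 1.6 Scope and a conjecture

The loss in (1) has saddle points and is not PL, so our results do not contradict [10]. They concern this loss, and not the worst case over all smooth losses.

The separation for arbitrary protocols uses many workers and long server broadcasts. Remark 1 gives a smaller, still exponential, separation with no broadcast. We conjecture that Theorem 1 also holds, up to logarithms, for arbitrary messages of $\tilde O(d)$ bits. We do not prove this.

### 1.7 Other related work

The closest comparison of the two threats is by Boudou et al. [4]. They show that gradient descent with a particular aggregation rule is less stable, and can generalize worse, under Byzantine failure. Our lower bounds apply to whole classes of algorithms. An equivalence for certain personalized learning schemes appears in [11].

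Cheu, Smith and Ullman [7] show that manipulating messages is stronger than manipulating inputs under local privacy. Acharya, Sun and Zhang [1] show this for non-interactive estimation of discrete distributions with short messages. Their gap closes once a message can hold one data point. The idea of choosing faulty messages so that the overall mixture is uninformative appears in [7], and earlier in distributed detection [14]. Our masking lemma is an interactive version of it.

Yin et al. [20] observed that Byzantine workers can trap an algorithm near a saddle point. The Byzantine-robust PCA methods of [6, 18] aggregate local eigenvectors, which requires $m\gtrsim d$ in model (1). Singh and Vaswani [18] also analyze a robustified power method, and explain informally why its random start is fragile. Theorem 1 shows that no first-order method avoids this when $m,n\ll d$.

Without faults, matrix-vector lower bounds were developed in [5, 17], and we use the conditioning argument familiar from that work. Communication lower bounds for detecting weak correlations appear in [8]. Our upper bounds adapt the filters for robust PCA of [9, 12]. The trace-of-powers potential and its random sketch come from there.

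### 1.8 Paper organization

Section 2 fixes the model. Sections 3 and 4 give the two bounds for first-order algorithms, and Section 5 outlines the analysis of the algorithm. Section 6 treats arbitrary protocols, and Section 7 lists open problems. Complete proofs are in Appendices A–C.

## 2 Problem Statement and Assumptions

The datasets $X_1,\dots,X_n$ are independent and follow (1). The server knows $d,m,n,f$ and $\lambda$, where $1\le f<n/2$ and $\delta=f/n$. Workers talk only to the server.

The server outputs a unit vector $\hat v$, whose *overlap* is $\rho=\langle\hat v,v\rangle^2$. For $\lambda=1$, the model $\sqrt2\,\hat v$ has excess loss $1-\rho$. Conversely, every multiple of $\hat v$ has excess loss at least $1-(1+\rho)^2/4$.

The **poisoning adversary** knows $v$, the algorithm and all $n$ datasets, but not the algorithm's future coins. It replaces up to $f$ datasets by arbitrary $m\times d$ matrices.

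A **local Byzantine attack** fixes at most $f$ workers in advance. Each of them replies using only $v$, its own coins and its own conversation with the server. Our lower bounds use only local attacks. Our Byzantine upper bounds allow collusion and full knowledge of the honest data.

**Definition 1 (First-order algorithm).** In each of $T$ rounds, the server may make two queries to each worker $i$:

- a *forward* query $u\in\mathbb R^d$, whose correct reply is $X_iu$;
- a *backward* query $a\in\mathbb R^m$, whose correct reply is $X_i^\top a$.

Queries may differ between workers. They may depend on all earlier replies and on the server's coins.

By (2), this covers full and mini-batch gradients, momentum, and local steps, with each local step counted as a round. It also allows uploading one raw data point per round. If an algorithm transmits only a function of these products, a Byzantine worker can run our attack internally and transmit that function.

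**Definition 2 ($B$-bit protocol).** The server repeatedly picks a worker, sends it a message of any length, and receives one bit. The bit may be any function of the worker's data, coins and conversation so far. No worker is asked more than $B$ times.

Throughout, $d$ is sufficiently large, and $c,C$ are positive constants. For matrices, $\|\cdot\|$ is the operator norm and $\langle A,P\rangle=\operatorname{tr}(A^\top P)$. A *density matrix* is a positive semidefinite (PSD) matrix of trace one.

## 3 Lower Bound with Byzantine Failure

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\lambda=1$, $m\ge\log d$ and $nm\ge d$. Consider any first-order algorithm with*
$$1\le T\le c\min\left\{\frac dn,\ \frac{\delta^2d}{m\log^3d}\right\}.$$
*Then there are a unit vector $v$ and a local Byzantine attack such that, with probability at least $1-1/d$,*
$$\langle\hat v,v\rangle^2\le\frac{120\log d}{d}.$$
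*In particular, the excess loss is at least $3/4-o(1)$.*

*Proof sketch.* The full proof is in Appendix A. Draw $v$ uniformly from the sphere. Part of each reply is determined by the earlier replies. The reference worker fills in the rest with pure noise for a forward query, and with one fresh sample of $\mathcal D$ for a backward query.

If everyone follows the reference, the server sees a function of only $2nT\ll d$ samples. Every unit vector it can compute then has overlap $O(\log d/d)$.

For such queries, an honest reply and a reference reply are Gaussians at squared distance $O(m\log d/d)$. Their likelihood ratio therefore stays close to one for $\tilde\Omega(\delta^2d/m)$ queries. During that time the masking lemma lets the Byzantine workers impose the reference behavior. ∎

## 4 Upper Bound with Data Poisoning

### 4.1 Algorithm description

We describe the algorithm for general PSD matrices $A_1,\dots,A_n\in\mathbb R^{D\times D}$ held by the workers, because Section 6 reuses it. It repeatedly finds the leading directions of the pooled matrix, and discards workers that are unusually large in those directions. For $\gamma\in(0,1/200]$, set
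$$p=\lceil\gamma^{-1}\log D\rceil,\qquad J=\lceil8p\gamma^{-1}\log(7D)\rceil,\qquad\eta=\frac{\gamma}{J+2}.$$

> **Algorithm 1: Power iteration with a median filter.**
> Set $S_0=[n]$. For $j=0,\dots,J$:
>
> 1. Let $M_j=\frac1n\sum_{i\in S_j}A_i$. Let $P_0=I/D$, and $P_j=M_j^{2p}/\operatorname{tr}M_j^{2p}$ for $j\ge1$. The server forms a density matrix $\tilde P_j$ that approximates $P_j$.
> 2. For every $i\in[n]$, it obtains a score $s_i$ within $\gamma$ of $\min\{\langle A_i,\tilde P_j\rangle,3\}$.
> 3. It computes a median $\mu_j$ of all $n$ scores, and sets $S_{j+1}=\{i\in S_j:s_i\le\mu_j+4\gamma\}$.
>
> **Output:** the matrix $\tilde P=\tilde P_j$ with the largest $\mu_j$.

**Implementation with gradients.** Take $D=d$ and $A_i=X_i^\top X_i/m$. By (2), one gradient round at a broadcast point $y$ gives the server every $A_iy$.

At stage $j$ the server draws a fresh standard Gaussian matrix $G\in\mathbb R^{d\times r}$, with $r=\lceil C\gamma^{-2}\log(nd)\rceil$. It computes $Y=M_j^pG$, or $Y=G$ if $j=0$, and sets $\tilde P_j=YY^\top/\|Y\|_F^2$. The products $A_iY$ give the scores. A stage takes at most $(p+1)r$ rounds. Finally, $\hat v$ is a top eigenvector of $\tilde P$.

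### 4.2 Formal statement

**Theorem 2.** *Fix $\varepsilon\in(0,0.09]$ and set $\gamma=\varepsilon/18$. There is $C=C(\varepsilon)$ with the following property. Let $\lambda=1$, $\delta\le1/5$, $m\ge C\log d$ and $nm\ge Cd\log^2d$. Then the algorithm above runs in polynomial time and uses $O(\log^3d\,\log(nd))$ gradient rounds. Against every poisoning adversary, with probability at least $1-1/d$,*
$$\langle\hat v,v\rangle^2\ge1-2\delta-\varepsilon.$$

Say that an algorithm *solves PCA* if, for every $v$ and every attack, its overlap is at least $1/2$ with probability at least $2/3$.

**Corollary 1.** *Let $\lambda=1$, and let $\delta\le1/5$ be bounded below by a positive constant. Suppose $C\log d\le m\le n\le d$ and $nm\ge Cd\log^2d$. The number of rounds that a first-order algorithm needs to solve PCA is*

- *$O(\log^4d)$ under data poisoning;*
- *$\Omega\big(d/(n\log^3d)\big)$ and $O\big((d/n)\log^2d\big)$ under Byzantine failure.*

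*For $n=m=\lceil\sqrt{Cd}\,\log d\rceil$, the Byzantine lower bound is $\Omega(\sqrt d/\log^4d)=\Omega(m/\log^5d)$.*

*Proof.* Only the Byzantine upper bound remains. Each worker uploads its first $\lceil Cd\log^2d/n\rceil\le m$ points. Once received, the Byzantine uploads are just poisoned datasets. The server now draws fresh coins and runs the algorithm of Theorem 2 by itself. ∎

## 5 Roadmap to Proving Theorem 2

The three lemmas below are proved in Appendix B.

**Most honest scores are accurate.** When $m\ll d$, an honest matrix $A_i$ is far from $\Sigma$. We only need that no single test exposes many honest workers at once.

Call the matrices *regular around* $\Gamma$ if there is a set $\mathcal H$ of at least $(1-\delta)n$ workers such that, for every density matrix $P$,
$$\big|\{i\in\mathcal H:|\langle A_i-\Gamma,P\rangle|>\gamma\}\big|\le\eta n.$$

**Lemma 1.** *Under the conditions of Theorem 2, with probability at least $1-e^{-d}$, the matrices $X_i^\top X_i/m$ are regular around $\Sigma$ after every poisoning.*

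**The filter makes progress.** We need the approximations $\tilde P_j$ to satisfy two conditions:
$$\operatorname{tr}A_i\le2D\langle A_i,\tilde P_0\rangle\quad\text{for all }i, \tag{3}$$
$$\langle M_{j+1},P_j-\tilde P_j\rangle\le\gamma\|M_j\|\quad\text{for }1\le j\le J. \tag{4}$$

**Lemma 2.** *Let $\delta\le1/5$. Suppose the $A_i$ are regular around a PSD matrix $\Gamma$ with $1\le\|\Gamma\|\le2$, and that (3) holds. Then $\|M_j\|\ge3/4$ for all $j\le J+1$, and $\operatorname{tr}A_i\le5D$ for all $i\in S_1$. If (4) also holds, then*
$$\langle\Gamma,\tilde P\rangle\ge(1-\delta)\|\Gamma\|-18\gamma.$$

**From a density matrix to a vector.**

**Lemma 3.** *If $P$ is a density matrix with $v^\top Pv>1/2$, its top eigenvector satisfies $\langle\hat v,v\rangle^2\ge v^\top Pv$.*

**Final step.** The Gaussian sketch satisfies (3) and (4) because $G$ is independent of *all* the matrices $A_i$, including the poisoned ones. This is the step that fails under Byzantine failure.

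## 6 Arbitrary Protocols

We now drop the restriction to matrix-vector products. Write $\ell=\log(nd)$.

### 6.1 Lower bound

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $1/d\le\lambda\le1/20$, $m\le d$ and $n\le e^{d/4}$. Consider any $B$-bit protocol with*
$$B+\ell\le c\,\frac{\delta^2d}{\lambda^2\ell^2}.$$
*Then there are a unit vector $v$ and a local Byzantine attack such that $\langle\hat v,v\rangle^2\le120\log d/d$ with probability at least $1-1/d$.*

At fixed $\delta$, the number of workers enters only through its logarithm. Recruiting more workers therefore does not spread the load.

### 6.2 Upper bound

When $\lambda<\delta$, poisoned workers can remove the spike from the pooled covariance. We instead run Algorithm 1 on the outer products of the centered local covariance matrices. The server estimates their sum from one random entry per worker.

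**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\delta\le1/5$, $m\lambda^2\ge C\log^2d$ and $n\ge d^9$. Then some protocol reaches overlap at least $0.7$ with probability $1-o(1)$ against every poisoning adversary. It has $O(\log^2d)$ rounds, and each worker sends $O(\log d)$ bits per round.*

The server in this protocol broadcasts $d^2\times d^2$ matrices. Theorem 3 allows broadcasts of any size. We have not optimized the exponent $9$.

**Corollary 2.** *Let $n=d^9$, $f=\lfloor n/5\rfloor$, $\lambda\le1/20$ and $C\lambda^{-2}\log^2d\le m\le d$. The number of bits per worker needed to solve PCA is $O(\log^3d)$ under data poisoning and $\tilde\Theta(d/\lambda^2)$ under Byzantine failure.*

For $m=d$ and $\lambda^2=C\log^2d/d$, the Byzantine cost is $\tilde\Theta(d^2)$ bits. With worker messages of $\tilde O(d)$ bits, this means $\tilde\Omega(d)$ rounds, against $O(\log^2d)$ under poisoning. The proofs are in Appendix C.

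## 7 Concluding Remarks & Open Problems

For PCA on small local datasets, the threat model decides whether distributed training saves communication. Under poisoning it saves almost as much as it does without faults. Under Byzantine failure, in the regimes of Corollaries 1 and 2, uploading raw data is optimal up to logarithms. Neither omniscience nor collusion causes this gap. It comes from a worker's freedom to answer after seeing the server's random choices.

Besides the conjecture of Section 1.6, two questions remain. First, Theorem 1 has no matching upper bound when $n\ll m\ll d$. Second, phase retrieval and other single-index models also start from a correlation of order $d^{-1/2}$. It would be interesting to know whether they show the same separation.

# Appendix

We use the following standard facts. See [19] for the first three and [2, 3, 15] for the last.

- **(F1)** A standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$.
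- **(F2)** Let $\|\Sigma\|\le2$ and $\gamma\le1$. The empirical second moment of $N$ samples of $\mathcal N(0,\Sigma)$ is within $\gamma$ of $\Sigma$ in operator norm, except with probability $2\cdot9^de^{-c\gamma^2N}$.
- **(F3)** Let $R$ be a fixed matrix, $G$ a standard Gaussian matrix with $r$ columns, and $\gamma\le1$. Then $\|RG\|_F^2/r\in(1\pm\gamma/3)\|R\|_F^2$, except with probability $2e^{-c\gamma^2r}$.
- **(F4)** Let $\pi\propto e^{-V}$ be a probability measure, either on a sphere with $\mathrm{Ric}+\nabla^2V\succeq\kappa I$, or on a convex Euclidean set with $\nabla^2V\succeq\kappa I$, where $\kappa>0$. Then for every $L$-Lipschitz $g$, every real $s$ and every probability measure $\pi'$,
$$\operatorname{Var}_\pi g\le\frac{\mathbb E_\pi\|\nabla g\|^2}{\kappa},\qquad\mathbb E_\pi e^{s(g-\mathbb E_\pi g)}\le e^{s^2L^2/(2\kappa)},\qquad W_2^2(\pi',\pi)\le\frac2\kappa\mathrm{KL}(\pi'\|\pi).$$

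## A Proof of Theorem 1

### A.1 The masking lemma

A worker's *strategy* gives the law of its next reply as a function of its own conversation, including the current request. An honest worker with a random dataset is such a strategy: its reply has the conditional law given its earlier replies, with the requests held fixed.

Fix a server that makes a bounded number of requests. The *transcript* consists of its coins and all the conversations.

For each worker $i$, let $\mathsf P_i$ and $\mathsf R_i$ be two strategies whose reply laws are mutually absolutely continuous. Let $\Lambda_{i,t}$ be the product of the density ratios $d\mathsf P_i/d\mathsf R_i$ over the first $t$ replies of $i$. Write $\Pr_{\mathsf R}$ for the law of the transcript when every worker plays its reference strategy $\mathsf R_i$. Write $\Pr_i$ for the law when worker $i$ alone switches to $\mathsf P_i$.

**Lemma 4 (Masking).** *Let $\omega\in(0,1/2]$ and $\chi_i=\Pr_i(\max_t\Lambda_{i,t}>1+\omega/2)$. There are strategies $\mathsf F_i$ with the following property. If each worker independently plays $\mathsf F_i$ with probability $\omega$, and $\mathsf P_i$ otherwise, then the law of the transcript is within total variation distance $\frac3\omega\sum_i\chi_i$ of $\Pr_{\mathsf R}$.*

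*Proof.* Fix a worker and omit its index. Let $\tau$ be the first $t$ with $\Lambda_t>1+\omega/2$, or $\infty$ if there is none. Define
$$z_t=(1-\omega)\Lambda_t,\qquad e_t=\mathbb E_{\mathsf R}\big[(z_t-1)_+\mid\text{conversation up to request }t\big].$$
For $t\le\tau$ we have $1-z_{t-1}\ge\omega/2$. For these $t$, let $\mathsf F$ draw reply $t$ with density
$$\frac{(1-z_t)_+}{1-z_{t-1}+e_t}$$
relative to $\mathsf R$. This integrates to one because $z_t$ is a martingale under $\mathsf R$. After time $\tau$, let $\mathsf F$ follow $\mathsf R$.

Consider a conversation with $k$ replies and $\tau=\infty$. Since $1-z_0=\omega$, the likelihood of $\mathsf F$ relative to $\mathsf R$ telescopes to $(1-z_k)w/\omega$, where
$$w=\prod_{t\le k}\Big(1+\frac{e_t}{1-z_{t-1}}\Big)^{-1}\in\Big[1-\frac2\omega\sum_te_t,\ 1\Big].$$
The mixture of $\mathsf P$ and $\mathsf F$ therefore has relative likelihood $z_k+(1-z_k)w\ge w$.

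Let $\Xi$ be the density of the whole transcript relative to $\Pr_{\mathsf R}$. It is the product of these likelihoods over the workers, because the server behaves identically in both experiments. Hence
$$(1-\Xi)_+\le\sum_i\Big(\mathbf 1\{\tau_i<\infty\}+\frac2\omega\sum_{t\le\tau_i}e_{i,t}\Big).$$

By a change of measure, $\chi_i=\mathbb E_{\mathsf R}[\Lambda_{i,\tau_i}\mathbf 1\{\tau_i<\infty\}]$. This is at least $\Pr_{\mathsf R}(\tau_i<\infty)$. Also, $z_{i,t}<1$ before time $\tau_i$, so
$$\mathbb E_{\mathsf R}\sum_{t\le\tau_i}e_{i,t}=\mathbb E_{\mathsf R}\big[(z_{i,\tau_i}-1)_+\mathbf 1\{\tau_i<\infty\}\big]\le\chi_i.$$
The total variation distance $\mathbb E_{\mathsf R}(1-\Xi)_+$ is thus at most $(1+2/\omega)\sum_i\chi_i$. ∎

We always take $\omega=\delta/2$, draw $v$ from the uniform measure $\nu$ on the sphere, and apply the lemma for each fixed $v$. Put
$$\beta=\frac{120\log d}{d}.$$
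By Markov's inequality, at most $f$ workers play $\mathsf F_i$ with probability at least $1/2$. By averaging, there are a fixed $v$ and a fixed set of at most $f$ such workers for which
$$\Pr\big(\langle\hat v,v\rangle^2>\beta\big)\le2\,\mathbb E_{v\sim\nu}\Big[\Pr\nolimits_{\mathsf R}\big(\langle\hat v,v\rangle^2>\beta\big)+\frac6\delta\sum_i\chi_i\Big]. \tag{5}$$
This is a local Byzantine attack.

### A.2 Preliminary lemmas

For a PSD matrix $H$, let $\pi_H$ be the probability measure proportional to $\exp(\frac12v^\top Hv)\,\nu(dv)$.

**Lemma 5.** *Let $\|H\|\le0.8d$ and $\pi=\pi_H$.*

*(a) For every unit vector $u$, $\pi(\langle u,v\rangle^2>\beta)\le2d^{-6}$.*

*(b) $\mathbb E_\pi vv^\top\preceq\frac{10}dI$, and $\operatorname{Var}_\pi(v^\top Rv)\le400\|R\|_F^2/d^2$ for every matrix $R$.*

*(c) If $h\ge1$ and $\mathrm{KL}(\pi'\|\pi)\le h$, then $\|\mathbb E_{\pi'}vv^\top-\mathbb E_\pi vv^\top\|_F\le50h/d$.*

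*Proof.* The sphere has Ricci curvature $d-2$. In a unit tangent direction $w$, the spherical Hessian of $\frac12v^\top Hv$ is $w^\top Hw-v^\top Hv\le0.8d$. So (F4) holds with $\kappa=d/10$.

By symmetry $\mathbb E_\pi v=0$. Applying (F4) to $\langle u,v\rangle$ gives (a) and the first part of (b). For the second part, the gradient of $v^\top Rv$ has norm at most $\|(R+R^\top)v\|$, whose mean square is at most $40\|R\|_F^2/d$.

For (c), couple $v\sim\pi$ and $v+w\sim\pi'$ with $\mathbb E\|w\|^2\le20h/d$. The difference of second moments is $\mathbb E[ww^\top+wv^\top+vw^\top]$. We have $\|\mathbb Eww^\top\|_F\le20h/d$. By Cauchy–Schwarz and (b),
$$\|\mathbb Ewv^\top\|_F=\sup_{\|R\|_F=1}\mathbb E\langle w,Rv\rangle\le\sqrt{\frac{20h}d\cdot\frac{10}d}\le\frac{15h}d.\qquad∎$$

**Lemma 6.** *Let $P=\mathcal N(\mu,I+\Delta)$ and $R=\mathcal N(0,I)$. If $\alpha\ge1$ and $\alpha\|\Delta\|\le1/2$, then*
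$$\mathbb E_P\big[(dP/dR)^\alpha\big]\le\exp\big(2\alpha^2(\|\mu\|^2+\|\Delta\|_F^2)\big).$$

*Proof.* Diagonalizing $\Delta$ reduces the claim to dimension one. There the expectation equals
$$(1+\Delta)^{-\alpha/2}(1-\alpha\Delta)^{-1/2}\exp\Big(\frac{\alpha(\alpha+1)\mu^2}{2(1-\alpha\Delta)}\Big).$$
For $|x|\le1/2$ we have $-\log(1+x)\le-x+x^2$. So the first two factors have product at most $e^{\alpha^2\Delta^2}$. The last factor is at most $e^{2\alpha^2\mu^2}$. ∎

### A.3 Proof of the theorem

Each worker receives at most $k=2T$ queries. Set $\alpha=25\log d/\delta$. If $c$ is small enough, the hypotheses give
$$nk\le d/400,\qquad k\le m,\qquad k\beta\le1,\qquad74\,\alpha^2km\beta\le1/2. \tag{6}$$

By Gram–Schmidt, we may assume that the forward queries to each worker are orthonormal, and likewise the backward queries. Both honest and Byzantine workers answer the original queries by linearity.

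**Step 1: the honest strategy.** Fix a worker with dataset $X$. Let $U$ and $W$ be the orthogonal projectors onto the spans of its past forward and backward queries. Its replies so far determine $XU$ and $WX$. The unrevealed block is $Z=(I-W)X(I-U)$. Put
$$K=(I-W)XU,\qquad v_\perp=(I-U)v,\qquad s=\frac1{1+\|Uv\|^2}.$$
Note that $K$ is a function of the conversation.

Given $v$, rotate the rows of $X$ to an orthonormal basis adapted to $W$. They remain independent with law $\mathcal N(0,I+vv^\top)$. For such a row $x$, Gaussian conditioning gives
$$(I-U)x\ \big|\ Ux\ \sim\ \mathcal N\big(s\langle Ux,v\rangle v_\perp,\ I-U+sv_\perp v_\perp^\top\big).$$

The reply to a new forward query $u$ is the known vector $WXu$ plus $Zu$. The reply to a new backward query $a$ is the known vector $K^\top a$ plus $Z^\top a$. So the honest strategy $\mathsf P$ draws
$$Zu\sim\mathcal N\big(s\langle u,v\rangle Kv,\ (1+s\langle u,v\rangle^2)(I-W)\big), \tag{7}$$
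$$Z^\top a\sim\mathcal N\big(s\langle K^\top a,v\rangle v_\perp,\ I-U+sv_\perp v_\perp^\top\big). \tag{8}$$

**Step 2: the reference strategy.** The strategy $\mathsf R$ computes the known part of each reply from its earlier replies in the same way. It replaces the new part as follows:

- $Zu$ becomes $(I-W)g$, for a fresh $g\sim\mathcal N(0,I_m)$;
- $Z^\top a$ becomes $(I-U)y$, for a fresh $y\sim\mathcal N(0,I+vv^\top)$.

These vectors are centered, with covariances $I-W$ and $I-U+v_\perp v_\perp^\top$. Their laws are equivalent to (7) and (8).

Call a query *tame* if the following hold when it is issued:

1. $\|K\|\le6\sqrt m$;
2. $\langle u,v\rangle^2\le\beta$ for every forward query $u$ to this worker so far, including the present one;
3. if the query is a backward query $a$, then $\langle K^\top a,v\rangle^2\le\beta\|K^\top a\|^2$.

**Step 3: the reference world.** We claim that
$$\mathbb E_{v\sim\nu}\Pr\nolimits_{\mathsf R}\big(\text{some query is not tame, or }\langle\hat v,v\rangle^2>\beta\big)\le2d^{-5}. \tag{9}$$

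Draw $k$ vectors $g$ and $k$ samples $y$ for each worker in advance. At every time, $K=(I-W)\sum_lg_lu_l^\top$, where the sum runs over that worker's past forward queries. Since $k\le m$ and $\log d\le m$, (F1) shows that condition 1 always holds for this worker, except with probability $d^{-6}$.

Stack all the samples $y$ in a matrix $Y\in\mathbb R^{nk\times d}$. We can write $Y=G+\xi v^\top$ with $G$ and $\xi$ standard Gaussian. By (F1) with $t=\sqrt d/20$, we have $\|Y\|\le1.2\sqrt d+1$ except with probability $2e^{-d/800}$. On this event, $H=Y^\top Y/2$ has norm at most $0.8d$.

Now condition on $Y$, the vectors $g$ and the server's coins. This fixes the whole transcript, and $v$ has conditional law $\pi_H$. Conditions 2 and 3 and the output involve at most $nk+1$ fixed directions. By Lemma 5(a), the left side of (9) is at most
$$nd^{-6}+2e^{-d/800}+2(nk+1)d^{-6}\le2d^{-5}.$$

**Step 4: tame queries barely move the likelihood ratio.** Consider a tame query, and whiten the reference law on its support. The reference covariance there is at least the identity, so whitening does not increase norms. The honest law becomes some $\mathcal N(\mu,I+\Delta)$.

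Tameness gives $\|Uv\|^2\le k\beta\le1$ and $\|Kv\|^2\le36m$. We use these bounds with (6).

- For a forward query, (7) gives $\|\mu\|^2\le36m\beta$ and $\|\Delta\|_F^2\le m\beta^2\le m\beta$.
- For a backward query, (8) gives $\|\mu\|^2\le36m\beta$ and $\|\Delta\|_F^2\le(1-s)^2\le(k\beta)^2\le m\beta$.

In both cases $\|\mu\|^2+\|\Delta\|_F^2\le37m\beta$, and (6) gives $\alpha\|\Delta\|\le1/2$. By Lemma 6 and (6), for each fixed $v$ the process
$$\Lambda_{i,t}^\alpha\,e^{-t/(2k)}\,\mathbf 1\{\text{the first }t\text{ queries to }i\text{ are tame}\}$$
is a nonnegative supermartingale under $\Pr_i$.

Let $\tau_i$ be the first time that $\Lambda_{i,t}>1+\delta/4$. The maximal inequality and $\log(1+\delta/4)\ge\delta/5$ give
$$\Pr\nolimits_i(\tau_i<\infty\text{ and the first }\tau_i\text{ queries to }i\text{ are tame})\le e^{1/2}(1+\delta/4)^{-\alpha}\le2d^{-5}.$$

The remaining case is that the first non-tame query to $i$ has index $t\le\tau_i$. This event is determined before reply $t$. At that moment the density of $\Pr_i$ relative to $\Pr_{\mathsf R}$ is $\Lambda_{i,t-1}\le2$. Summing over $t$, this case has probability at most $2\Pr_{\mathsf R}(\text{some query is not tame})$. With (9), we obtain $\mathbb E_{v\sim\nu}\chi_i\le6d^{-5}$.

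**Step 5: conclusion.** Since $1/\delta\le n\le d$, the right side of (5) is at most $2(2d^{-5}+36d^{-3})\le1/d$. ∎

## B Deferred Proofs for Theorem 2

**Proof of Lemma 1.** Consider all $n$ datasets before poisoning, and let $k=\lfloor\eta n/2\rfloor+1$. Suppose some density matrix $P$ has $|\langle A_i-\Sigma,P\rangle|>\gamma$ for more than $\eta n$ indices. Then $k$ of these deviations have the same sign. The average of those $k$ matrices is at operator distance more than $\gamma$ from $\Sigma$.

By (F2) and a union bound over sets of size $k$, this has probability at most
$$(2e/\eta)^k\cdot2\cdot9^de^{-c\gamma^2km}.$$
For fixed $\gamma$ we have $1/\eta=O(\log^2d)$. Also $km\ge\eta nm/2$. The hypotheses on $m$ and $nm$ therefore make the bound at most $e^{-d}$. Finally, take $\mathcal H$ to be the unpoisoned workers. ∎

**Proof of Lemma 2.** Put $t_j=\langle\Gamma,\tilde P_j\rangle\in[0,2]$. At stage $j$, all but $\eta n$ workers of $\mathcal H$ have $|s_i-t_j|\le2\gamma$. They form a strict majority of $[n]$. Hence $|\mu_j-t_j|\le2\gamma$, and none of them is discarded at this stage.

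Every survivor has $s_i\le t_j+6\gamma$. Since $t_j+7\gamma<3$, this implies
$$\langle A_i,\tilde P_j\rangle\le t_j+7\gamma\qquad\text{for all }i\in S_{j+1}. \tag{10}$$
Taking $j=0$ and using (3) gives $\operatorname{tr}A_i\le5D$ on $S_1$.

In total, at most $(J+1)\eta n$ workers of $\mathcal H$ are discarded. Apply regularity once more, to the projector onto a top eigenvector of $\Gamma$. For all $j\le J+1$ this gives
$$\|M_j\|\ge(1-\delta-\gamma)(\|\Gamma\|-\gamma)\ge\kappa,\qquad\text{where }\kappa:=(1-\delta)\|\Gamma\|-3\gamma\in[3/4,2].$$

Now assume (4), and let $\Phi_j=\operatorname{tr}M_j^{2p+1}$. Since $0\preceq M_{j+1}\preceq M_j$, we can write $M_{j+1}=M_j^{1/2}RM_j^{1/2}$ with $0\preceq R\preceq I$. The Lieb–Thirring inequality [13] states that $\operatorname{tr}(M^{1/2}RM^{1/2})^k\le\operatorname{tr}(M^kR^k)$ for PSD matrices $M,R$ and $k\ge1$. As $R^{2p+1}\preceq R$, for $j\ge1$ we get
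$$\Phi_{j+1}\le\operatorname{tr}(M_j^{2p+1}R)=\langle M_{j+1},P_j\rangle\operatorname{tr}M_j^{2p}.$$
Hölder's inequality gives
$$\operatorname{tr}M_j^{2p}\le D^{1/(2p+1)}\Phi_j^{2p/(2p+1)}\le e^{\gamma/2}\,\Phi_j/\|M_j\|.$$
Combining these two bounds with (4) and (10),
$$\frac{\Phi_{j+1}}{\Phi_j}\le e^{\gamma/2}\Big(\frac{t_j+7\gamma}\kappa+\gamma\Big).$$

If $t_j\le\kappa-11\gamma$, the right side is at most $e^{\gamma/2}(1-\gamma)\le e^{-\gamma/2}$. But $\Phi_1\le(5D)^{2p+1}$ and $\Phi_{J+1}\ge(3/4)^{2p+1}$. By the choice of $J$, this decrease cannot occur at every stage $1,\dots,J$.

So some stage has $t_j>\kappa-11\gamma$. Choosing the stage with the largest median loses at most $4\gamma$. Hence $\langle\Gamma,\tilde P\rangle\ge\kappa-15\gamma$. ∎

**Proof of Lemma 3.** Let $a\ge v^\top Pv>1/2$ be the top eigenvalue, and let $\rho=\langle\hat v,v\rangle^2$. The other eigenvalues are at most $1-a$, so
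$$v^\top Pv\le a\rho+(1-a)(1-\rho).$$
If $\rho\le1/2$, the right side is at most $1/2$, a contradiction. So $\rho>1/2$, and then the right side is at most $\rho$. ∎

**Proof of Theorem 2.** At each stage, $G$ is independent of $M_j$ and of all the $A_i$. Apply (F3) to $M_j^p$ and to each $A_i^{1/2}M_j^p$, with $I$ in place of $M_j^p$ when $j=0$. Except with probability $1/(2d)$,
$$\langle A_i,P_j\rangle\le(1+\gamma)\langle A_i,\tilde P_j\rangle\qquad\text{for all }i,j.$$
This gives (3). Summing over $i\in S_{j+1}$ gives (4), because $\langle M_{j+1},\tilde P_j\rangle\le\|M_j\|$.

Lemmas 1 and 2, with $\Gamma=I+vv^\top$, now give $v^\top\tilde Pv\ge1-2\delta-\varepsilon>1/2$. Lemma 3 gives the overlap. The number of rounds is at most $(J+1)(p+1)r=O(\log^3d\,\log(nd))$. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 3

Let $\mathcal G=\{X:\|X\|^2\le10d\}$, a convex set. By (F1), an honest dataset lies in $\mathcal G$ except with probability $e^{-d/2}$. By rotation invariance, the probability of $\mathcal G$ does not depend on $v$. We condition every honest dataset on $\mathcal G$. This changes the law of an execution by at most $ne^{-d/2}\le e^{-d/4}$ in total variation.

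Draw $v\sim\nu$, and then draw one conditioned dataset $X$. Let $\bar P$ be the marginal law of $X$, and put $a=\lambda/(1+\lambda)$. The joint density of $(v,X)$ is proportional to
$$\mathbf 1_{\mathcal G}(X)\exp\big(-\tfrac12\|X\|_F^2+\tfrac a2\|Xv\|^2\big).$$
So the posterior of $v$ given $X$ is $\pi^X:=\pi_{aX^\top X}$. Lemma 5 applies to it, because $a\|X\|^2\le d/2$.

**Lemma 7.** *Let $h,b\ge1$, and suppose $L:=320\lambda h/\sqrt d\le1$. If $\nu(\mathcal V)\ge e^{-h}$ and $\bar P(\mathcal A)\ge e^{-b}$, then*
$$\Pr(v\in\mathcal V\mid X\in\mathcal A)\le e^{3L\sqrt b}\,\nu(\mathcal V).$$

*Proof.* We first show that $\bar P$ is strongly log-concave. Its density on $\mathcal G$ is proportional to $\exp(-\frac12\|X\|_F^2+\Psi(X))$, where $\Psi(X)=\log\int e^{a\|Xv\|^2/2}\nu(dv)$. By Lemma 5(b), the second derivative of $\Psi$ in a direction $Y$ with $\|Y\|_F=1$ is
$$a\,\mathbb E_{\pi^X}\|Yv\|^2+a^2\operatorname{Var}_{\pi^X}(v^\top X^\top Yv)\le\frac{10a+4000a^2}d\le\frac12.$$
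So (F4) holds for $\bar P$ with $\kappa=1/2$.

Next let $g(X)=\pi^X(\mathcal V)/\nu(\mathcal V)$, so that $\mathbb E_{\bar P}g=1$. Differentiation gives
$$\nabla\log g(X)=aX\big(\mathbb E_{\pi^X}[vv^\top\mid\mathcal V]-\mathbb E_{\pi^X}[vv^\top]\big).$$
Wherever $\log g\ge-1$, conditioning $\pi^X$ on $\mathcal V$ has relative entropy $\log(1/\pi^X(\mathcal V))\le2h$. At such points Lemma 5(c) gives
$$\|\nabla\log g\|_F\le\lambda\sqrt{10d}\cdot\frac{100h}d\le L.$$
As $\mathcal G$ is convex, $\psi=\max\{\log g,-1\}$ is $L$-Lipschitz on $\mathcal G$.

We claim that $\mathbb E\psi\le L^2$. This is clear if $\mathbb E\psi\le0$. Otherwise, Chebyshev's inequality and (F4) give $\bar P(\psi=-1)\le2L^2$. Hence
$$\mathbb E\psi\le\log\mathbb Ee^\psi\le\log(1+2L^2/e)\le L^2.$$

Finally, take $s=\sqrt b/L\ge1$. By Jensen's inequality and (F4),
$$\mathbb E[g\mid\mathcal A]\le\big(e^b\,\mathbb Ee^{s\psi}\big)^{1/s}\le\exp\big(b/s+L^2+sL^2\big)\le e^{3L\sqrt b}.\qquad∎$$

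**Back to the proof of Theorem 3.** We may assume that workers are deterministic, by letting the server supply their coins. In the original protocol, a Byzantine worker draws these coins itself. We also pad the protocol so that every worker is asked exactly $B$ times.

Let $\mathsf P_i$ be honest behavior on a conditioned dataset with spike $v$. Let $\mathsf R_i$ be honest behavior on a dataset drawn from $\bar P$. Under $\Pr_{\mathsf R}$ the output is independent of $v$. By Lemma 5(a) with $H=0$, the first term in (5) has mean at most $2d^{-6}$.

To bound $\mathbb E_v\chi_i$, work under $\Pr_i$ with $v\sim\nu$. Fix the server's coins and the other workers' datasets, which are independent of $(v,X_i)$. The first $t$ replies of worker $i$ then partition $\mathcal G$ into at most $2^B$ cells. On a cell $\mathcal A$,
$$\Lambda_{i,t}=\frac{\Pr(X_i\in\mathcal A\mid v)}{\bar P(\mathcal A)}.$$
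This is exactly the posterior density of $v$ given $X_i\in\mathcal A$, relative to $\nu$.

Take $h=4\ell$ and $b=B+h$. For small $c$, the hypothesis of the theorem gives $L\le1$ and $e^{3L\sqrt b}\le1+\delta/4$. Cells with $\bar P(\mathcal A)<e^{-b}$ have total probability at most $e^{-h}$.

For any other cell, let $\mathcal V=\{v:\Lambda_{i,t}>1+\delta/4\}$. Lemma 7 rules out $\nu(\mathcal V)\ge e^{-h}$. So $\mathcal V$ lies in a set of measure exactly $e^{-h}$. Applying Lemma 7 to that set gives $\Pr(v\in\mathcal V\mid X_i\in\mathcal A)\le2e^{-h}$.

A union bound over $t$ now gives $\mathbb E_v\chi_i\le3B(nd)^{-4}$. Since $\lambda\ge1/d$, we have $B\le c\delta^2d^3$. We substitute in (5) and add the cost of conditioning on $\mathcal G$:
$$\Pr\big(\langle\hat v,v\rangle^2>\beta\big)\le4d^{-6}+\frac{36c}d+e^{-d/4}\le\frac1d.\qquad∎$$

### C.2 Proof of Theorem 4

Run Algorithm 1 with $\gamma=1/200$, $D=d^2$ and
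$$y_i=\lambda^{-1}\operatorname{vec}\big(X_i^\top X_i/m-I\big),\qquad A_i=y_iy_i^\top.$$
Put $V=v\otimes v$ and $\Gamma=VV^\top$.

**Step 1: regularity.** Before poisoning, $\mathbb Ey_i=V$. For $x\sim\mathcal N(0,\Sigma)$ and any matrix $R$, we have $\operatorname{Var}(x^\top Rx)\le8\|R\|_F^2$. Hence $\operatorname{Cov}(y_i)\preceq8I/(m\lambda^2)$. For every density matrix $P$, Markov's inequality gives
$$\Pr\big(\|P^{1/2}(y_i-V)\|>\gamma/6\big)\le\frac{288}{m\lambda^2\gamma^2}\le\frac\eta2.$$

These events are halfspaces in the entries of $(y_i-V)(y_i-V)^\top$. Their class has VC dimension at most $D^2+1$. By the VC uniform law of large numbers [19], the expected largest deviation of their empirical frequencies is $O(D/\sqrt n)=o(\eta)$. So with probability $1-o(1)$, for every $P$ the event occurs for at most $\eta n$ workers.

Whenever $\|P^{1/2}(y_i-V)\|\le\gamma/3$, we have $|\langle A_i-\Gamma,P\rangle|\le\gamma$. This proves regularity, with $\mathcal H$ the unpoisoned workers. Regularity persists if each honest $y_i$ is moved by at most $\gamma/6$.

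**Step 2: implementation.** Take $\tilde P_0=I/D$, which satisfies (3). At every stage the server broadcasts $\tilde P_j$, and each worker returns its rounded score in $O(1)$ bits.

For $j\ge1$ and $i\in S_j$, Lemma 2 gives $\|y_i\|^2\le5D$. So the absolute values of the entries of $A_i$ sum to at most $5D^2$. Worker $i$ picks entry $(k,l)$ with probability $|(A_i)_{kl}|/(5D^2)$, and picks nothing with the remaining probability. It sends the position and the sign, using $O(\log d)$ bits.

The matrix with $\pm5D^2$ in that position is an unbiased estimate of $A_i$. This holds for poisoned workers too, because they follow the protocol.

The server sums these estimates, divides by $n$, and projects onto the PSD cone in Frobenius norm. The result $\hat M_j$ satisfies
$$\mathbb E\|\hat M_j-M_j\|_F^2\le25D^4/n\le25/d.$$
With probability $1-o(1)$, all $J$ errors are at most $\xi=d^{-1/4}$. The server sets $\tilde P_j=\hat M_j^{2p}/\operatorname{tr}\hat M_j^{2p}$.

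Write $\|\cdot\|_{S_k}$ for the Schatten $k$-norm, and let $s=\|M_j\|_{S_{2p}}\ge3/4$. Since $p\xi=o(1)$, telescoping and Hölder's inequality give
$$\|\hat M_j^{2p}-M_j^{2p}\|_{S_1}\le2p\xi(s+\xi)^{2p-1}\le4p\xi\operatorname{tr}M_j^{2p}.$$
Therefore $\|\tilde P_j-P_j\|_{S_1}\le8p\xi\le\gamma$, which implies (4).

**Step 3: output.** Lemma 2 gives $V^\top\tilde PV\ge1-\delta-18\gamma>0.7$. Let $P'$ be the partial trace of $\tilde P$ over the second factor of $\mathbb R^d\otimes\mathbb R^d$. It is a density matrix, and
$$v^\top P'v=\langle vv^\top\otimes I,\tilde P\rangle\ge V^\top\tilde PV.$$
By Lemma 3, its top eigenvector has overlap at least $0.7$. The protocol has at most $2(J+1)=O(\log^2d)$ rounds. ∎

### C.3 Proof of Corollary 2

Theorems 3 and 4 give everything except the Byzantine upper bound. For that, each worker uploads $\lceil C\lambda^{-2}\log^2d\rceil$ points. Entries are clipped to $[-d,d]$ and rounded to multiples of $d^{-10}$. This costs $O(d\lambda^{-2}\log^3d)$ bits.

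With probability $1-o(1)$ no honest entry is clipped. Rounding then moves each honest $y_i$ by $o(1)$, which Step 1 above permits. The server treats the uploads as poisoned datasets, and simulates the protocol of Theorem 4 with fresh coins. ∎

**Remark 1 (A separation without broadcasts).** Let $m=d$, $\lambda=1/20$, $n=d^4$ and $f=\lfloor n/1000\rfloor$. By Theorem 3, Byzantine failure forces $\Omega(d/\log^2d)$ bits per worker. Under poisoning, one message of $O(\log d)$ bits suffices, and the server sends nothing.

To see this, let worker $i$ set $A_i=X_i^\top X_i/m$, replaced by zero if its norm exceeds $10$. By (F1), with probability $1-o(1)$ this replacement affects no clean dataset. The absolute values of the entries of $A_i$ sum to at most $10d^{3/2}$, and the worker sends one random signed entry as in Step 2.

The symmetrized average estimates $\frac1n\sum_iA_i$ with mean squared Frobenius error at most $100d^3/n=o(1)$. By (F2), with probability $1-o(1)$ it is within $10\delta+o(1)<\lambda/4$ of $\Sigma$ in operator norm. Its top eigenvector then satisfies $\hat v^\top\Sigma\hat v\ge1+\lambda/2$, so its overlap is at least $1/2$.
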